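# The Least Time Lag of Neural Networks in Three Dimensions with Signal Velocity Proportional to Fiber Diameter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Grossberg's theorems on Pavlovian pattern learning require the signals of a cell to reach all its targets after the same time lag. He proposed to secure this by making long axons thick and velocity proportional to diameter. This note asks how short the lag can then be. Cells are idealized as impenetrable branching fibers of gradually varying radius, all obeying this velocity law. For every connected anatomy with $n$ cells, the least common lag lies between $c\Lambda$ and $C(\log n)^{13}(\Lambda+n^{1/9}\Lambda^{4/9})$, where $\Lambda$ is a flow invariant of the graph of connections. Thus $\Lambda$ determines the lag, up to logarithms, whenever $\Lambda\ge n^{1/5}$. Below this threshold both bounds are attained, up to logarithms. The second term has a topological cause. A square lattice of $n$ cells, with one further cell that samples all of them, has least lag of order $\log n$. For a cubic lattice the order is exactly $n^{1/9}$. The exact orders are also found for the complete recurrent and nonrecurrent anatomies of Grossberg's theorems.

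## 1. INTRODUCTION

Grossberg [1] showed that networks with any finite number of formal neurons can learn spatial patterns, provided that each time lag depends only on the source cell. To explain how axons of different lengths can have equal lags, he proposed *spatiotemporal self-similarity*: velocity is proportional to diameter, and diameter to length. Under this law a lag depends on shape alone, and cannot be shortened by shrinking the network. Since thick fibers take up room, each anatomy has a least lag at which it can be built. We bound this lag for all anatomies, with the best possible powers.

Earlier rigorous results on wiring treat fibers of one thickness. Kolmogorov and Barzdin [2] found the worst-case size of a network of bounded degree; see refs. 3 and 4 for extensions. Feige [5] and Vempala [6] approximated, within logarithms, the least possible length of the longest edge in a lattice placement. For graphs represented by balls of different sizes, refs. 7–9 give necessary conditions. Scaling arguments for particular brain designs appear in refs. 10 and 11, and the latter derives the separation of gray from white matter from conduction delays. Here the graph is arbitrary, and all shapes and radii compete.

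Several tools are borrowed. The first lower bound adapts the spherical separator argument [7]. The construction uses duality between flows and vertex metrics [12], random partitions [13], retention of well-padded points [14], random routing [15], and passage from coarse to thick wirings [2, 4]. The topological bound ends with Gromov's filling argument [16, 17], which Karasev [18] applied to colorings of cubes.

## 2. EQUAL TIME LAGS IN ARBITRARY ANATOMIES GIVEN IMPENETRABLE FIBERS AND VELOCITY PROPORTIONAL TO DIAMETER

A fast connection can be slowed by narrowing its terminal branch. The difficulty is to make all connections fast at once, and there are two obstacles.

The first is crowding. If $k$ fibers cross a sphere of radius $r$, most have radius at most about $r/\sqrt k$. They need time of order $\sqrt k$ to travel the distance $r$. The invariant $\Lambda$ measures this obstacle for a general anatomy.

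The second is that a thick fiber cannot pass through a fine mesh. Consider one cell that contacts a whole field of locally interconnected cells, as the source of a conditioned stimulus or of arousal might. If the field is a sheet, a thick trunk can branch in the free space above it. If the field is a solid, the branches must thread the local connections. One might try to open channels, flatten the field, or give its cells very different sizes. We prove that every such arrangement leaves a lag that is a power of $n$.

One design gives all our general upper bounds. It is a slab of fine fibers, covered by layers of progressively thicker and longer ones. It resembles gray and white matter, but the theorems concern only the formal model.

In that model dendrites obey the same law as axons, and directions and self-connections are ignored. Slower dendrites or synaptic delays would leave the lower bounds valid. The upper bounds use dendrites as freely as axons. We study the timing hypothesis of ref. 1, and do not alter its learning equations.

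## 3. MATHEMATICAL RESULTS

An *anatomy* is a connected simple graph $G$ on a set $V$ of $n\ge2$ cells. Its edges are *connections*. A *wiring* of $G$ in $\mathbb R^3$ satisfies three conditions.

(i) Cells branch; that is, each $v$ has a finite tree $\Gamma_v$ of piecewise smooth arcs with a marked point, its *body*. Each connection $uv$ has a *synapse* $p_{uv}\in\Gamma_u\cap\Gamma_v$.

(ii) Fibers taper gradually; that is, a radius $R>0$ is given on $\Gamma=\bigcup\Gamma_v$, and is 1-Lipschitz in arc length.

(iii) Cells are impenetrable. Let $\Omega_v$ be the union of the open balls $B(x,R(x))$, $x\in\Gamma_v$. For $u\ne v$, the set $\Omega_u\cap\Omega_v$ is the *knob* $B(p_{uv},R(p_{uv}))$ if $uv$ is a connection, and is empty otherwise. Distinct knobs are disjoint. In particular, no point lies in three cells.

The *time* of a path in $\Gamma$ is $\int ds/R$. The *lag* of $uv$ is the time from the body of $u$ along $\Gamma_u$ to $p_{uv}$, and then along $\Gamma_v$ to the body of $v$. The *reach* of a cell is the greatest time from its body to a point of its tree. If all lags are at most $\theta$, then deleting unused branches makes all reaches at most $\theta$.

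Let $\tau(G)$ be the infimum of the numbers $\theta\ge1$ for which some wiring has every lag equal to $\theta$. Our lower bounds use only that the lags are at most $\theta$. The same estimates therefore hold for the largest lag if lags may depend on the source cell.

A *traffic* is a random simple path in $G$, possibly a single cell, whose first and last cells are independent and identically distributed. Its *load* $f_v$ is the probability that the path contains $v$. Define

$$\Lambda(G)=\sup_{\text{traffics}}\Big(\sum_v f_v^{3/2}\Big)^{-1}.$$

A constant one-cell path shows that $\Lambda\ge1$. Since $\sum f_v\ge1$, also $\Lambda\le\sqrt n$. Below, $c$ and $C$ are positive constants that may change from line to line and are absolute unless stated otherwise. The sign $\asymp$ means equality up to such factors.

**Theorem 1.** *Every anatomy satisfies*

$$c\Lambda\le\tau\le C(\log n)^{13}\big(\Lambda+n^{1/9}\Lambda^{4/9}\big).\tag{1}$$

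**Corollary 1.** *If $\Lambda\ge n^{1/5}$, then $c\Lambda\le\tau\le C(\log n)^{13}\Lambda$.*

The next theorem describes the second obstacle. A *mesh* $X$ is a connected subgraph of $G$ together with a nonempty family of its simple cycles, called *faces*. Cochains on $X$ have coefficients mod 2, $\delta$ is the coboundary, and $|\alpha|$ is the size of the support of $\alpha$.

**Theorem 2.** *Let a wired anatomy contain a mesh $X$ with $N$ cells. Suppose, with $\theta,T,\kappa_0,\kappa_1\ge1$, that*

*(iv) the mesh is local; that is, each face has length at most $q$, and each cell lies on at most $q$ edges and $q$ faces of $X$;*

*(v) the mesh is tightly woven; that is, each 1-cocycle $\beta$ equals $\delta\alpha$ for some $\alpha$ with $|\alpha|\le\kappa_0|\beta|$, and each 2-coboundary $\varphi$ equals $\delta\beta$ for some $\beta$ with $|\beta|\le\kappa_1|\varphi|$; and*

*(vi) signals are fast; that is, the cells of $X$ have reach at most $\theta$, and any two points of $\Gamma$ are joined by a path in $\Gamma$ of time at most $T$.*

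*Then*

$$\theta^2T\ge c(q)\,\frac{N}{\kappa_0\kappa_1}.\tag{2}$$

A *field* $Y$ is the nearest-neighbor graph on a lattice box with sides $m_1\ge\dots\ge m_d\ge1$ and $n=m_1\cdots m_d\ge2$ cells. Sides of length 1 are allowed, so we take $d\ge4$. Let $Y^+$ be $Y$ with one *sampling cell* added and connected to every cell of $Y$.

**Theorem 3.** *Put $P=m_4\cdots m_d$. With constants depending only on $d$,*

$$\tau(Y)\asymp\Lambda(Y)\asymp\Lambda(Y^+)\asymp P^{1/2},\qquad \tau(Y^+)\asymp\log n+(m_3P)^{1/3}+P^{1/2}.$$

Thus a sampled sheet that is $m_3$ cells thick has least lag of order $\log n+m_3^{1/3}$. At lag $\theta$ its area can be exponential in $\theta$, but its thickness is at most $C\theta^3$.

Taking the sides $m,m,m,w,w$, with $m\ge2$ and $1\le w\le m$, gives the following.

**Corollary 2.** *For these fields, $\Lambda(Y)\asymp\Lambda(Y^+)\asymp w$, and $w$ ranges from $1$ to $n^{1/5}$. Moreover, $\tau(Y)\asymp\Lambda$ and $\tau(Y^+)\asymp n^{1/9}\Lambda^{4/9}$. Hence neither side of (1) can be improved, as a function of $n$ and $\Lambda$ in this range, by more than logarithmic factors.*

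The anatomies of ref. 1 are the complete graph $K_n$ and the complete bipartite graph $K_{k,l}$.

**Proposition 1.** *We have $\tau(K_n)\asymp\sqrt n$, and $\tau(K_{k,l})\asymp\sqrt k\,\log(2l/k)$ for $1\le k\le l$.*

The exponent 13 in (1) has not been optimized. Section 6 shows that it cannot be less than 1.

## 4. PROOFS OF THE LOWER BOUNDS

Given a center $z$, let $A_v(t)$ be the area of the part of the sphere $|x-z|=t$ that lies in $\Omega_v$. By (iii), $\sum_vA_v(t)\le8\pi t^2$.

**Lemma 1.** *Let $v$ have reach at most $\theta$, where $\theta\ge1$. If $\Gamma_v$ meets the spheres of radii $0<a<b$ about $z$, then*

$$\int_a^b\sqrt{\pi/A_v(t)}\,dt\le2\theta+\log(b/a).\tag{3}$$

*If also $b\le2a$, then*

$$(b-a)^3\le3\theta^2\operatorname{vol}\big(\Omega_v\cap B(z,b)\big).\tag{4}$$

*In all cases,*

$$\operatorname{vol}\Omega_v\ge c(\operatorname{diam}\Omega_v)^3/\theta^2.\tag{5}$$

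*Proof.* A ball of radius $r\le t$ centered on a sphere of radius $t$ cuts out area $\pi r^2$. Hence $\sqrt{\pi/A_v(t)}\le1/R(x)+1/t$ for each $x\in\Gamma_v$ on that sphere. Integrating along a path of time at most $2\theta$ between the two spheres gives (3). Hölder's inequality gives $(b-a)^3\le(\int A_v^{-1/2})^2\int A_v$, and (4) follows.

Let $\Delta=\operatorname{diam}\Omega_v$. If $R\ge\Delta/4$ somewhere on $\Gamma_v$, then (5) is clear. Otherwise $\operatorname{diam}\Gamma_v\ge\Delta/2$. Apply (4) with $z$ at an end of a diameter, $a=\Delta/4$, and $b=\Delta/2$. ∎

**Proof of the lower bound in Theorem 1.** Take a wiring with reaches at most $\theta$, and a traffic whose endpoints have law $\mu$. Choose an absolute $N_0$ such that $N_0$ balls of radius $1/2$ cover a closed ball of radius 2. If some $\mu(v)\ge1/(4N_0)$, then $\sum f_v^{3/2}\ge c\ge c/\theta$.

Otherwise, place the mass $\mu(v)$ at the body of $v$. Each point has mass less than $1/(2N_0)$. Take a smallest closed ball with mass at least $1/(2N_0)$. Let $z$ be its center and $r>0$ its radius. The concentric ball of radius $2r$ has mass at most $1/2$. With probability at least $1/(4N_0)$, therefore, the traffic starts in the first ball and ends outside the second.

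Let $\rho_v$ be the length of the interval $\{|x-z|/r:x\in\Gamma_v\}\cap[1,2]$. On the event just described, the intervals of the cells on the path cover $[1,2]$. By (4) and (iii), $\sum\rho_v^3\le C\theta^2$. Hence

$$\frac1{4N_0}\le\sum f_v\rho_v\le\Big(\sum f_v^{3/2}\Big)^{2/3}(C\theta^2)^{1/3},$$

and $\Lambda\le C\theta$. ∎

The same proof applies to a traffic on $G^+$, the anatomy with a sampling cell added, when only $G$ is wired. Put the new body at any unused point, and give the new cell $\rho=1$. Thus

$$\Lambda(G)\le\Lambda(G^+)\le C\tau(G).\tag{6}$$

**Proof of Theorem 2.** Constants here depend on $q$. We show that one can leave the network from any point of space while crossing few faces. Condition (v) forbids this unless (2) holds.

*Step 1: counting at one scale.* Let $R_0=\min R$. By (ii), $\log R$ is 1-Lipschitz in time. So $R\le e^TR_0$, and $\bigcup\Omega_v$ has diameter at most $e^{3T}R_0$.

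For a vertex, edge, or face $\sigma$ of $X$, let $H_\sigma$ be the closed convex hull of $\bigcup_{v\in\sigma}\Omega_v$. Its *scale* is the number $s\in2^{\mathbb Z}$ with $s\le\operatorname{diam}H_\sigma<2s$. At most $CT$ scales occur, and all exceed $R_0$.

A ball of radius $s$ meets at most $C\theta^2$ hulls of scale $s$. Indeed, each such $\sigma$ has a cell of diameter at least $s/q$ inside the concentric ball of radius $3s$. By (5) and (iii) there are at most $C\theta^2$ such cells, and each belongs to at most $2q+1$ of the $\sigma$.

*Step 2: escape paths.* On $\mathbb R^3$ define the 1-Lipschitz function

$$\ell(x)=\min_{\text{faces }\sigma}\big(\operatorname{dist}(x,H_\sigma)+\operatorname{diam}H_\sigma\big).$$

Clearly $\ell(x)\ge\max\{R_0,\operatorname{dist}(x,\Gamma)\}$. Also $\ell\ge R$ on $\Gamma$. For if $x\in\Gamma_v$ and $\ell(x)<R(x)$, the hull of some face lies in $\Omega_v$. That face has an edge not containing $v$, whose synapse would then lie in three cells.

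Take a cube $Q$ of side at most $Ce^{3T}R_0$ with the closure of $\bigcup\Omega_v$ in its interior. The segment from a point of $Q$ to a nearest point of $\Gamma$ has

$$\int ds/\ell\le1+\log(\operatorname{diam}Q/R_0)\le CT.$$

By (vi), any two points of $Q$ are therefore joined in $Q$ by a path with $\int ds/\ell\le CT$. Divide $Q$ into a cubic grid of spacing at most $R_0/10$. Since $\ell$ is 1-Lipschitz and at least $R_0$, any two grid vertices are joined by a grid path $\gamma$ with $\int_\gamma ds/\ell\le CT$.

A face hull of scale $s$ can meet $\gamma$ only where $\ell\le2s$. Take a maximal $s$-separated set of $N_s$ points in that part of $\gamma$. If $N_s\ge2$, then $\gamma$ has length at least $s/2$ in each of the disjoint open balls of radius $s/2$ about these points, and there $\ell\le3s$. Hence

$$N_s\le1+\frac2s\operatorname{length}\{x\in\gamma:\ell(x)\le3s\}.$$

The sum over the scales that occur is at most $CT+12\int_\gamma ds/\ell\le CT$. By Step 1, $\gamma$ meets at most $U=C\theta^2T$ face hulls. Enlarging $C$, Step 1 also shows that each grid cube meets at most $U$ hulls of any kind.

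Fix a grid vertex on $\partial Q$. Join each grid vertex $y$ to it by a path $\gamma_y$ as above. For $y\in\partial Q$, use instead a path in $\partial Q$, which meets no hull.

*Step 3: filling.* Map $X$ into $Q$ by sending cells to their bodies, edges to segments, and faces to fans of triangles. The image of $\sigma$ lies in $H_\sigma$. We may assume that the grid was chosen in general position to this map.

For a grid chain $k$ of dimension $i\in\{1,2,3\}$, let $I(k)$ be the $(3-i)$-cochain of its intersection numbers mod 2. Then $\delta I(k)=I(\partial k)$ for $i=2,3$, and $I(Q)$ is the constant cochain 1. By Step 2, $|I(k)|\le U$ if $k$ is a grid edge, square, or cube, or one of the $\gamma_y$.

For a grid edge $e=yy'$, the cycle $z_e=e+\gamma_y+\gamma_{y'}$ bounds in $Q$. So $I(z_e)$ is a coboundary. Choose $\beta(e)$ with

$$\delta\beta(e)=I(z_e),\qquad|\beta(e)|\le3\kappa_1U,$$

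and extend $\beta$ linearly. For a grid square $k$ we have $\sum_{e\in\partial k}z_e=\partial k$. Thus $I(k)+\beta(\partial k)$ is a cocycle. Choose $\alpha(k)$ with

$$\delta\alpha(k)=I(k)+\beta(\partial k),\qquad|\alpha(k)|\le13\kappa_0\kappa_1U,$$

and extend $\alpha$ linearly. On edges and squares of $\partial Q$, take $\beta=0$ and $\alpha=0$.

For a grid cube $k$, the cochain $I(k)+\alpha(\partial k)$ has zero coboundary, and is therefore constant. Its size is at most $79\kappa_0\kappa_1U$. If this were less than $N$, all these cochains would vanish. Their sum would give $1=I(Q)=\alpha(\partial Q)=0$. Hence $79\kappa_0\kappa_1U\ge N$. ∎

## 5. PROOF OF THE UPPER BOUND

Put $L=\lceil4\log n\rceil+2$. Lemmas 2 and 3 reduce wiring to a placement problem. Lemmas 4–6 solve that problem in terms of $\Lambda$.

Consider finitely many axis-parallel cubes with disjoint interiors. Two are *neighbors* if a face of one is a face, or one of the four quarters of a face, of the other. A *plan* gives each cell a nonempty set of cubes, so that connected cells share a cube. Let $b(Q)$ be the number of cells using $Q$. The *cost* of a chain of successive neighbors is $\sum\sqrt{b(Q)}$, summed over all its cubes.

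**Lemma 2.** *Suppose that any two cubes of a cell, equal or not, are joined by a chain of its cubes of cost at most $\theta$. Then $\tau\le C\theta$.*

*Proof.* A *bundle of order $h$* consists of parallel fibers through the centers of the $4^h$ equal subsquares of a square. Their radius is $\eta$ times their spacing, where $\eta$ is a small absolute constant. We use two operations.

A *pipe* carries a bundle, or a rectangular part of one, along a smooth embedding of a box that is a similarity near each end. The radii are interpolated between the ends. Prescribed pairs of similar rectangles can be joined by pipes with disjoint interiors, by thickening disjoint arcs and flaring their ends. A fixed pipe has bounded distortion. For small $\eta$, its fibers therefore stay inside it, are disjoint, satisfy (ii), and have time at most $C2^h$.

A *fork* duplicates a bundle. Let the fibers have spacing $a$ and run in the $x$ direction through points $(y_0,z_0)\in[0,1]^2$. At $x=y_0$, each emits a branch that rises by $a/4$ and then runs in the $y$ direction to the plane $y=2$. Distinct fibers, with their branches, stay at least $a/4$ apart.

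We first construct a *switchboard*. This is a cube in which a bundle of order $h$, entering through the middle of one face, is continued into trees of time at most $C2^h$. Any prescribed pairs of trees meet end to end, and no other contact occurs. At each meeting, the two terminal pieces are collinear, have the same constant radius, are at least ten radii long, and serve only that meeting.

For $h\le2$ there are finitely many cases, each realized by thin arcs. For $h\ge3$, divide the bundle into eight rectangles of $2^{h-1}\times2^{h-2}$ fibers. Make seven copies by forks. For each of the 28 pairs of rectangles, use pipes to bring copies of the two side by side, as a bundle of order $h-1$. Feed that bundle to a smaller switchboard. Any two fibers enter at least one of these together. The arrangement of forks, pipes, and smaller cubes does not depend on $h$. Thus the time grows by at most $C2^h$ from order $h-1$ to order $h$, as required.

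Now let $h(Q)\ge0$ be the least integer with $4^{h(Q)}\ge b(Q)$. Through the middle of the common square of neighbors $Q,Q'$, pass a bundle of order $\min\{h(Q),h(Q')\}$. Give one fiber to each cell that uses both cubes. Just inside $Q$, taper these fibers and shift them to nearest positions in a bundle of order $h(Q)$.

Pipes gather these bundles, at most 24 in number, into one of order $h(Q)+3$. It enters a switchboard in the middle of $Q$. The unused positions supply a spare fiber for each cell using $Q$. Join each cell's other fibers to its spare one. For each connection, choose one shared cube and form the synapse there between the two spare fibers.

Up to similarity only finitely many arrangements of pipes occur, so $\eta$ and $C$ are absolute. A cell crosses $Q$ in time at most $C\sqrt{b(Q)}$. Put its body at the entrance of a spare fiber, and retain a tree of quickest paths to its synapses. All lags are at most $C\theta$.

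Narrowing the middle of the terminal piece at a synapse raises that lag continuously and without bound, preserves (ii), and affects no other lag. So all lags can be made equal to $C\theta$. ∎

Let $1\le t\le m\le2n$ be powers of 2, and consider the slab $[0,m)^2\times[0,t)$. A *block of side $s$*, where $1\le s\le m$, is a nonempty intersection of the slab with a half-open dyadic cube of side $s$. A *territory of side $s$* is a box made of such blocks, at most three along each axis.

**Lemma 3.** *Suppose that each cell $v$ has a territory, of side $s_v$. Suppose also that the territories of connected cells intersect, and that no point lies in more than $M$ territories. Then $\tau\le CL^2(\sqrt M+t)$.*

*Proof.* Write $t=2^H$, and let $J\ge1$ be the least power of 2 exceeding $H$. Cut the slab into small cubes of side $1/J$, indexed by points of $\mathbb Z^3$. Above it stack layers, each one cube thick, of cubes with sides $1/J,2/J,4/J,\dots,m$.

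Each cell independently chooses a uniform $\xi_v\in\{0,\dots,t-1\}^3$. Consider a block of side $2^h\le\min\{s_v,t\}$ in its territory. The block contains one integer point $\zeta\equiv\xi_v\pmod{2^h}$. Give $v$ the *cross of level $h$* in this block, consisting of the three axis-parallel rows of small cubes through $J\zeta+(h,h,h)$. If $s_v\ge t$, also give $v$ all cubes of side at most $s_v$ above its territory.

The cross in a unit block is the same for all cells. Hence connected cells share a cube.

The crosses of $v$ in face-adjacent blocks of equal side continue one another. The neighbors $J\zeta+(h-1,h,h)$ and $J\zeta+(h-1,h-1,h)$ link level $h$ to level $h-1$. A cross of level $H$ reaches the upper layers. Any two cubes of $v$ are therefore joined by a chain using at most $CJ2^h$ cubes of each level $h$, and at most $CL$ upper cubes.

A cube of level $h$ has at least two indices congruent to $h$ mod $J$. So no cube belongs to two levels. At most $M$ cells can use a given cube of level $h$. They do so independently, each with probability at most $3\cdot4^{-h}$. There are at most $n^C$ small cubes. By Chernoff's inequality, some choice of the $\xi_v$ gives $b(Q)\le C(M4^{-h}+L)$ for all of them. Upper cubes have $b(Q)\le M$. The chains thus cost at most

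$$C\sum_{h\le H}J2^h\big(2^{-h}\sqrt M+\sqrt L\big)+CL\sqrt M\le CL^2(\sqrt M+t).$$

Apply Lemma 2. ∎

**Lemma 4.** *Let $A\subset V$ and $|A|\ge2$. There are weights $\rho_v\ge0$ with $\sum_V\rho_v^3\le64\Lambda^2$, and functions $g_0,g_1:V\to[0,1]$ with disjoint supports, such that*

$$|g_i(u)-g_i(v)|\le CL^2(\rho_u+\rho_v)$$

*on each connection. The sets $A_i=\{v\in A:g_i(v)=1\}$ satisfy $|A_i|\le\frac34|A|$ and $|A_0|+|A_1|\ge(1-\frac1{2L})|A|$.*

*Proof.* Call a subset of $A$ *large* if it has at least $\frac34|A|$ cells. Let $\mathcal F$ be the convex hull of the loads of traffics whose endpoint law is uniform on a large set. It is compact.

We claim that for each $f\in\mathcal F$, some traffic has load at most $4f$. Write $f=\sum\lambda_if^i$, with corresponding large sets $S_i$. Choose $i,j$ independently with law $\lambda$. Then choose $u,v,w$ independently and uniformly in $S_i$, $S_j$, $S_i\cap S_j$. Route from $u$ to $w$ as traffic $i$ does, route from $w$ to $v$ as traffic $j$ does, and erase loops. Since $|S_i\cap S_j|\ge|A|/2$, each half has load at most $2f$. The endpoints $u,v$ are independent with the same law, which proves the claim.

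Let $f^*$ minimize $\sum f_v^{3/2}$ on $\mathcal F$, with value $E$. By the claim, $E\ge1/(8\Lambda)$. Put $\rho_v=\sqrt{f_v^*}/E$. Then $\sum\rho_v^3=E^{-2}\le64\Lambda^2$. The first-order condition at $f^*$ gives $\sum\rho_vf_v\ge1$ for all $f\in\mathcal F$.

Give each connection $uv$ the length $\rho_u+\rho_v$, and let $d_\rho$ be the path distance. Every large set has diameter at least 1. Otherwise the sum of $\rho$ along a shortest path between two of its cells would be less than 1. The same would hold for one-cell paths, since a large set has at least two cells. Routing by shortest paths would give $\sum\rho_vf_v<1$.

Following ref. 13, choose a uniform radius in $(0,\frac12)$ and a random order of $V$. Assign each cell to the first cell within that radius of it. The resulting clusters have diameter less than 1.

Consider the $\varepsilon$-ball about $v$, and the first cell whose distance from $v$ is at most the radius plus $\varepsilon$. That cell precedes all cells nearer to $v$. The ball can be split only if this distance is within $\varepsilon$ of the radius. For the $j$th nearest cell, these events have joint probability at most $4\varepsilon/j$. So the ball is split with probability at most $C\varepsilon L$.

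Take $\varepsilon=c/L^2$. Some partition then splits the balls of at most $|A|/(2L)$ cells of $A$. No cluster contains a large set. The clusters can therefore be grouped into two sets $V_0,V_1$, each containing at most $\frac34|A|$ cells of $A$. Put $g_i(v)=\min\{1,d_\rho(v,V\setminus V_i)/\varepsilon\}$. ∎

Set $D=C_1L^{10}\Lambda^2$, where $C_1\ge8$ is a sufficiently large absolute constant.

**Lemma 5.** *For each nonempty $S\subset V$ there are a subset $S^*$ with $|S^*|\ge|S|/2$, numbers $\sigma_v\ge0$ with $\sum_V\sigma_v^3\le|S|/32$, and a random map*

$$\Phi:V\to\big[0,(L+1)(|S|/D)^{1/3}\big]^3,$$

*with two properties. First, $\|\Phi(u)-\Phi(v)\|_\infty\le\sigma_u+\sigma_v$ on each connection. Second, for any fixed unit cubes $Q_v$, the number $Z$ of cells $v\in S^*$ with $\Phi(v)\in Q_v$ exceeds $12L^2D$ with probability at most $9^{-L}$. The set $S^*$ and the numbers $\sigma_v$ are not random.*

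*Proof.* Starting from $S$, split each set $A$ with $|A|>D$ into the sets $A_0,A_1$ of Lemma 4. Call its weights $\rho^A$. This produces a binary tree of depth at most $L$. Each depth discards at most $|S|/(2L)$ cells. So the union $S^*$ of the leaves has at least $|S|/2$ cells.

Put $\phi_S=1$. If $A$ is split by $g_0,g_1$, put $\phi_{A_i}=\min\{\phi_A,g_i\}$. For any cell $v$, the nodes with $\phi_A(v)>0$ form a chain. For $v\in S^*$, the value $\phi_A(v)$ is 1 if $v\in A$ and 0 otherwise.

Let $a_A=(|A|/D)^{1/3}$. With independent uniform $\omega_A\in[0,1]^3$, define

$$\Phi(v)=\sum_Aa_A\phi_A(v)\,\omega_A.$$

This map has the stated range. At most $2L+2$ terms contribute to $\Phi(u)-\Phi(v)$, and $a_A\le a_B$ whenever $B$ is an ancestor of $A$. The first property therefore holds with $\sigma_v=CL^3\max_Ba_B\rho^B_v$. The maximum is over the nodes that were split, and is 0 if there are none. Moreover,

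$$\sum_v\sigma_v^3\le CL^9\Lambda^2\sum_B|B|/D\le CL^{10}\Lambda^2|S|/D\le|S|/32.$$

To bound the $p$th moment of $Z$, fix fewer than $p$ cells of $S^*$. Reveal $\omega_A$ for every node containing one of them. This determines their positions. The revealed leaves contain at most $pD$ cells.

The other cells of $S^*$ lie in at most $pL$ maximal unrevealed nodes. If $v$ lies in such a node $A$, the term $a_A\omega_A$ shows that $\Phi(v)\in Q_v$ has conditional probability at most $D/|A|$. The conditional mean of $Z$ is thus at most $2pLD$. Expanding $Z^p$ one factor at a time gives $\mathbb EZ^p\le(2pLD)^p$. Take $p=2L$ and apply Markov's inequality. ∎

Spreading one set of cells stretches others, which must then be spread at a larger scale. The next lemma shows that this process ends quickly. Let $m$ be the least power of 2 exceeding $(n/\Lambda^2)^{1/3}$.

**Lemma 6.** *There are positions $x_v\in[0,m)^3$ and sizes $r_v\in[1,n^{1/3}]$, each size a power of 2, such that*

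$$\|x_u-x_v\|_\infty\le L^2(r_u+r_v)\tag{7}$$

*on each connection. Each dyadic cube of side $r$ contains the positions of at most $CL^{14}\Lambda^2$ cells of size $r$.*

*Proof.* Initially every cell has size 1 and is *waiting*. Let $W$ be the sum of $r_v^3$ over the waiting cells. It starts at $n$ and will decrease. So all sizes stay at most $n^{1/3}$, and take at most $L$ values.

In each round, choose a size $r$ whose waiting cells $S$ contribute at least $W/L$. Apply Lemma 5 to $S$, and release the cells of $S^*$ from waiting. Then, for each $v\in V$ with $r\sigma_v>r_v$, raise $r_v$ to the least power of 2 not below $r\sigma_v$, and make $v$ wait.

The release removes at least $r^3|S|/2$ from $W$. The increases add at most $8r^3\sum\sigma_v^3\le r^3|S|/4$. Thus $W$ is multiplied by at most $1-1/(4L)$. After at most $L^2$ rounds, no cell waits.

Let round $j$ have size $r^{(j)}$ and map $\Phi_j$. Choose these maps independently, and put

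$$x_v=\sum_jr^{(j)}\Phi_j(v).$$

The final $r_v$ is at least the value of $r\sigma_v$ in every round, which gives (7). In every round $r^3|S|\le n$. Each coordinate of $x_v$ is therefore at most $L^2(L+1)(n/D)^{1/3}<m$.

Fix a round $j$ and a dyadic cube of side $r^{(j)}$, and condition on the other maps. By Lemma 5, the cube contains at most $12L^2D$ of the cells released in that round, except with probability at most $9^{-L}$. There are at most $L^2m^3\le8nL^2<9^L$ relevant pairs of rounds and cubes. So some outcome has no exceptions.

A cell of final size $r$ was last released in a round of size $r$. Summing over these rounds gives the bound $12L^4D$. ∎

**Proof of the upper bound in Theorem 1.** Let $t$ be the largest power of 2 not exceeding $\min\{m,(\Lambda^2m)^{1/3}\}$. Flatten the positions of Lemma 6 into the slab by multiplying their third coordinates by $t/m$. This preserves (7).

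Let $s_v$ be the least power of 2 not below $\min\{m,L^2r_v\}$. The territory of $v$ consists of the blocks of side $s_v$ that contain a point within sup-distance $s_v$ of its flattened position. If $s_v=m$, this is the whole slab. By (7), the territories of connected cells intersect.

Consider the cells of size $r$ whose territories contain a given point. Their original positions lie in a box with sides $8L^2r$, $8L^2r$, and $8L^2rm/t$. The box meets at most $CL^6m/t$ dyadic cubes of side $r$. Summing over sizes, we may take $M=CL^{21}\Lambda^2m/t$ in Lemma 3. Hence

$$\tau\le CL^{13}\big(\Lambda\sqrt{m/t}+t\big)\le CL^{13}\big(\Lambda+(\Lambda^2m)^{1/3}\big).$$

Since $m\le2(n/\Lambda^2)^{1/3}$, this is (1). ∎

## 6. PROOFS FOR FIELDS AND COMPLETE ANATOMIES

A cell with $l\ge1$ synapses and reach at most $\theta$, where $\theta\ge1$, satisfies

$$\theta\ge c\log(2l).\tag{8}$$

Indeed, scale so that $R=1$ at its body. Its $l$ disjoint knobs have radius at least $e^{-\theta}$, and lie in a ball of radius $2e^\theta$.

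**Proof of Theorem 3.** Consider first a lattice box with $N$ cells and all sides at most $m$. Choose a uniform base cell $b$. Let $\gamma_x$ be the path from $b$ to $x$ that corrects the coordinates in the order $1,\dots,d$. An independent uniform $x$ gives a traffic with every $f_v\le dm/N$. Hence

$$\Lambda\ge c(N/m^3)^{1/2}.\tag{9}$$

Take the unit squares as faces. For an edge $e=xx'$, where $x'=x+e_i$, the cycle $\gamma_x+e+\gamma_{x'}$ bounds a strip $S_e$ of squares with directions $i,j$, $j>i$. A given such square lies in $S_e$ only if its lowest corner agrees with $x$ before coordinate $j$ and with $b$ after coordinate $j$. On average over $b$, it therefore lies in at most $m$ strips. Likewise, an edge lies on at most $m$ of the paths $\gamma_x$, on average.

Given a 1-cochain $\beta$, put $\alpha(x)=\beta(\gamma_x)$ and $\beta'(e)=(\delta\beta)(S_e)$. Then $\beta'=\beta+\delta\alpha$, and

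$$\mathbb E|\beta'|\le m|\delta\beta|,\qquad\mathbb E|\alpha|\le m|\beta|.$$

Always $\delta\beta'=\delta\beta$. If $\beta$ is a cocycle, then $\beta=\delta\alpha$. Thus (v) holds with $\kappa_0=\kappa_1=m$.

Apply (9) to the sub-box of $Y$ whose first four sides are cut to $m_4$. This gives $\Lambda(Y)\ge c\sqrt P$.

Next take a wiring of $Y^+$ with reaches at most $\theta$. Paths through the sampling cell give $T=6\theta$. If $m_3\ge2$, apply Theorem 2 to the sub-box whose first three sides are cut to $m_3$. This gives $\theta^3\ge cm_3P$, which is trivial if $m_3=1$. Finally, (8) gives $\theta\ge c\log n$.

For the upper bounds, choose an integer $1\le t\le m_3$. Take a slab of height $t$ whose width is the least power of 2 not below $m_1$. Number the coordinates of $Y$ from 0, and send $x$ to the unit block

$$\zeta=(x_1,x_2,\lfloor x_3t/m_3\rfloor).$$

Each block receives at most $2m_3P/t$ cells. Connected cells go to equal or face-adjacent blocks.

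Cut the slab into cubes of side $1/2$. Give $x$ those cubes of index $2\zeta+je_i$, for $j=0,1,2$ and $i=1,2,3$, that lie in the slab. With $t=m_3$, Lemma 2 gives $\tau(Y)\le C\sqrt P$. Together with (6), this proves the first assertion.

Now stack layers of doubling cubes above the slab, as in Lemma 3, and give every cube to the sampling cell. It alone uses the upper layers and the vertical columns whose first two indices are odd. Every cube of the slab is within two steps of such a column. Lemma 2 gives

$$\tau(Y^+)\le C\big(\sqrt{m_3P/t}+t+\log n\big).$$

Choose $t=\min\{m_3,\lceil(m_3P)^{1/3}\rceil\}$. ∎

**Proof of Proposition 1.** For $K_n$, use Lemma 2 with one cube. For $K_{k,l}$, stack layers of $4^j,\dots,4,1$ cubes, where $j$ is least with $4^j\ge l/k$. Give all the cubes to each of the $k$ cells of the first class. Give each cell of the second class one bottom cube, with at most $k$ of them to a cube. Lemma 2 gives the upper bound.

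On $K_n$, route uniform endpoints directly. On $K_{k,l}$, route uniform endpoints in the first class through a uniform cell of the second. These traffics give $\Lambda(K_n)\ge c\sqrt n$ and $\Lambda(K_{k,l})\ge c\sqrt k$. This settles $K_n$, and (8) settles $k<32$.

Let $k\ge32$, let the reaches be at most $\theta$, and put $\lambda=12\theta/\sqrt k$. Fewer than $k$ trees meet both of two concentric spheres whose radii have ratio $e^\lambda$. For if $k$ did, convexity and $\sum A_v(t)\le8\pi t^2$ would turn the average of (3) into $\lambda\sqrt{k/8}\le2\theta+\lambda$, which is false.

Take a smallest closed ball meeting $k$ trees of the second class. By (iii), its radius $r$ is positive. One of these trees lies in the concentric ball of radius $e^\lambda r$, which therefore meets all $k$ trees of the first class. One of those lies in the concentric ball of radius $e^{2\lambda}r$, which therefore meets all $l$ trees of the second class.

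Cover the last ball by $Ce^{6\lambda}$ balls of radius $r/2$. Each meets fewer than $k$ trees of the second class, so $l\le Ce^{6\lambda}k$. Since $\theta\ge c\sqrt k$, it follows that $\theta\ge c\sqrt k\log(2l/k)$. ∎

Finally, $\Lambda(K_{k,l})\le C\sqrt k$. Indeed, either one cell has endpoint probability at least $1/2$, or the traffic has distinct endpoints, and so visits the first class, with probability at least $1/2$. Hence $K_{k,k^2}$ has $\Lambda\asymp n^{1/4}$ and $\tau\asymp\Lambda\log n$. At least one factor of $\log n$ is therefore necessary in (1).
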